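# A Short Proof of Uniform Almost Complete Convergence for the Kernel Hazard Estimator in the Single Functional Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the uniform rate stated by Bouchentouf, Hamel, Rabhi and Soltani for the kernel estimator of the conditional hazard function, with independent, possibly censored, observations and a functional covariate. The estimator is a ratio of two nonnegative sums, and one bracketing estimate with Chernoff's bound controls both. We take the smoothness assumptions in the form in which the original proof uses them. We also make explicit two conditions on which that proof relies: a lower bound on the mean kernel weight and, when the index varies, a tail bound on the covariate. Both hold if the covariate takes its values in the set over which uniformity is claimed, and counterexamples show that neither can be omitted. For bounded or Gaussian covariates, the same proof removes the entropy of that set from the rate.

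**Keywords:** Almost complete convergence; Bracketing; Censored data; Conditional hazard function; Single functional index; Small ball probability

**Mathematics Subject Classification:** Primary 62G05; Secondary 62G20, 62N02

## 1. Introduction

The hazard rate of a lifetime often has to be estimated from censored observations, in the presence of a covariate which is a curve. In a single index model the covariate $Z$ acts through one projection $\langle Z,\theta\rangle$. Since $\theta$ is unknown, one needs error bounds that are uniform in $\theta$, in the value $z$ of the covariate and in the time $t$.

Such a bound is the main result of Bouchentouf *et al.* [3, Theorem 4.5]. Its proof treats three kernel sums separately. The deviation of each is split into five terms, with nets in $\theta$ and $z$ and, for two of the sums, in $t$. We replace this by a single estimate, using three observations.

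1. The normalizing sum cancels from the hazard estimator, leaving two sums with nonnegative terms.
2. For nonnegative terms, the multiplicative Chernoff bound involves only the mean. It therefore passes from two bracketing functions to every function between them. No variance has to be computed, and the discretization error is needed only in expectation.
3. The estimator depends on $z$ only through the real number $\langle z,\theta\rangle$, so no net in $z$ is needed.

The statement in [3] is not correct exactly as printed (Proposition 4.6). Its proof presupposes a lower bound on the mean kernel weight and some control of $\|Z\|$, which appear below as (C4) and (U4). It also uses the smoothness assumptions in a form different from the printed one (Remark 2.1). With these points made explicit, we obtain the full conclusion of [3] at the stated rate, with no additional restriction on the bandwidths or the entropies.

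Section 2 presents the model and the assumptions. Section 3 gives the basic argument and the pointwise rate, and Section 4 gives the uniform rate. The two lemmas on which the argument rests are proved in Section 5.1. Section 5.2 only concerns the scope of the assumptions.

## 2. Setting the Problem

### 2.1 *Bibliographic context*

Kernel methods for functional covariates are presented in Ferraty and Vieu [8], and the conditional hazard is studied in Ferraty *et al.* [7]. Uniform rates in terms of entropy are due to Ferraty *et al.* [6]. The small ball condition (U1) comes from that paper, as does the idea of localizing a Lipschitz bound to the support of the kernel. For the single index model, Attaoui *et al.* [1] treat the conditional density, Belabbaci *et al.* [2] consider the same censored hazard problem as [3], and Kadiri *et al.* [10] treat the conditional density under censoring.

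A second approach uses empirical process theory. Einmahl and Mason [4] rely on Talagrand's inequality. Escanciano [5] obtains rates in probability, uniformly over classes of index functions, from a maximal inequality under bracketing entropy conditions. As we do, he treats the value of the index as a finite-dimensional parameter. Portier [11] gives an elementary relative deviation inequality for VC-subgraph classes, a property which our assumptions do not provide.

Our probabilistic tools are classical. Lemma 3.4 combines the bracketing proof of the Glivenko–Cantelli theorem [12, Theorem 2.4.1] with the multiplicative Chernoff bound [9]. Closely related bounds from $L_1$ brackets appear in Zhivotovskiy [13]. We claim no novelty for that lemma, and we include its proof.

### 2.2 *Construction of the estimator*

Let $Z$ take values in a separable Hilbert space $\mathcal H$. Let $X$ be a lifetime and $Y$ a censoring time, and put $T=\min(X,Y)$ and $\Delta=\mathbf 1_{\{X\le Y\}}$. We observe $n$ independent copies of $(T,\Delta,Z)$. Uncensored data correspond to $Y=\infty$.

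Conditionally on $\langle Z,\theta\rangle=\langle z,\theta\rangle$, let $L(\theta,\cdot,z)$ be the distribution function of $T$, and let $\varphi(\theta,\cdot,z)$ be the density of the measure $\mathbb P(T\in\cdot\,,\Delta=1)$. As in the computation [3, (29)], $X$ and $Y$ are independent given the index. The conditional hazard of $X$ is then

$$h=\frac{\varphi}{1-L}.$$

Let $K$ be a kernel, $H$ a distribution function, and $h_K,h_H$ two bandwidths. For $s=(\theta,t,z)$, set $U_s=\langle z-Z,\theta\rangle$ and

$$g_s^0=K\Big(\frac{U_s}{h_K}\Big)\Big[1-H\Big(\frac{t-T}{h_H}\Big)\Big],\qquad g_s^1=K\Big(\frac{U_s}{h_K}\Big)\,\Delta\,H'\Big(\frac{t-T}{h_H}\Big).$$

For a function $g$ of $(T,\Delta,Z)$, write $Pg$ for its expectation and $P_ng$ for its sample mean. After cancellation of the normalizing sum, the estimator $\widehat\varphi/(1-\widehat L)$ of [3, (6)] is

$$\widetilde h(s)=\frac{P_ng_s^1}{h_H\,P_ng_s^0}. \tag{1}$$

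We set it to zero if the denominator vanishes.

### 2.3 *Assumptions*

The parameter $s$ ranges over $\mathcal S=\Theta_{\mathcal H}\times\mathcal S_{\mathbb R}\times\mathcal S_{\mathcal H}$, where $\mathcal S_{\mathbb R}$ is compact. Put

$$\phi_{\theta,z}(u)=\mathbb P\big(0<|\langle z-Z,\theta\rangle|<u\big),\qquad m_s=\mathbb E\,K(U_s/h_K).$$

Below, $\phi$ is a positive function, specified in Theorem 3.1 and in (U1). The letters $c,C$ denote positive constants independent of $n$ and $s$. Inequalities involving $n$ are meant for large $n$.

**(C1)** $K$ is measurable, bounded, nonnegative and zero outside $[-1,1]$. The function $H$ has a bounded Lipschitz density $H'$ with $\int|v|^{b_2}H'(v)\,dv<\infty$. The bandwidths tend to zero.

**(C2)** There are $b_1,b_2,u_0>0$ with the following property. For $G\in\{L,\varphi\}$, for $(\theta,t,z)\in\mathcal S$, for almost every value $z'$ of $Z$ with $|\langle z-z',\theta\rangle|\le u_0$, and for all real $t'$,

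$$|G(\theta,t',z')-G(\theta,t,z)|\le C\big(|\langle z-z',\theta\rangle|^{b_1}+|t-t'|^{b_2}\big).$$

**(C3)** On $\mathcal S$, $\varphi\le C$ and $1-L\ge c$.

**(C4)** On $\mathcal S$, $m_s\ge c\,\phi(h_K)$.

Multiplying $K$ by a constant does not change (1). We may therefore assume that $0\le g_s^0,g_s^1\le1$.

**Remark 2.1.** Hypothesis (H5) of [3] involves integrals of $H$ which diverge for every distribution function. Condition (C1) is that hypothesis read for $H'$, whose Lipschitz continuity is used in [3, (35)].

The Hölder conditions of [3] are printed for two points of $\mathcal S$, but in [3, (30), (43)] they are applied with $(t-h_Hv,Z)$ as the second point. Condition (C2) is the form used there. When $\|\theta\|$ is bounded below, it follows from the same condition with $\|z-z'\|$, imposed on a ball of fixed radius around $z$: replace $z'$ by $z+\langle z'-z,\theta\rangle\theta/\|\theta\|^2$, which has the same index. If $\varphi$ is bounded, only $t'$ near $t$ need be considered.

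Condition (C4) is not listed in [3], but it is used whenever $1/\mathbb EK_1$ is bounded by $C/\phi(h_K)$, as in [3, (27), (36)].

For a positive sequence $\ell_n$ with $\log n=O(\ell_n)$, we write

$$B_n=h_K^{b_1}+h_H^{b_2},\qquad \varepsilon_n=\sqrt{\frac{\ell_n}{nh_H\phi(h_K)}},\qquad \delta_n=h_H\,\phi(h_K)\,\varepsilon_n .$$

If $\varepsilon_n\to0$, then

$$n\varepsilon_n\delta_n=\ell_n,\qquad \delta_n\le Ch_H\varepsilon_nm_s,\qquad n^{-1}\le\delta_n\le h_H. \tag{2}$$

The first relation is an identity and the second is (C4). The third follows from these two, since $\ell_n/\varepsilon_n\to\infty$ and $m_s$ is bounded.

Each of our theorems asserts that

$$\sup_{s\in\mathcal S}|\widetilde h(s)-h(s)|=O(B_n)+O_{a.co.}(\varepsilon_n). \tag{3}$$

This means that, for some $C$, the supremum is at most $C(B_n+\varepsilon_n)$ outside events whose probabilities are summable in $n$.

## 3. Pointwise Almost Complete Convergence

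We first fix $\theta$ and $z$, which is the setting of [3, Theorems 3.1 and 3.3].

**Theorem 3.1.** *Let $\Theta_{\mathcal H}=\{\theta\}$, $\mathcal S_{\mathcal H}=\{z\}$, $\phi=\phi_{\theta,z}$ and $\ell_n=\log n$. If (C1)–(C4) hold and $\varepsilon_n\to0$, then (3) holds.*

Here (C4) is automatic if $K\ge c$ on $(-1,1)$.

This theorem and its uniform version both follow from the next proposition. A *bracket* for a family of functions is a pair of measurable functions $0\le\underline g\le\overline g\le1$ between which all members of the family lie. Its *width* is $P(\overline g-\underline g)$.

**Proposition 3.2.** *Assume (C1)–(C4) and $\varepsilon_n\to0$. Suppose that $\mathcal S$ is partitioned into $N_n$ cells, with $\log(nN_n)=O(\ell_n)$. Suppose that for each cell $Q$ and $k=0,1$, the family $\{g^k_s:s\in Q\}$ has a bracket whose width $w$ satisfies*

$$w\le Ch_H\varepsilon_nm_s\qquad\text{for all }s\in Q. \tag{4}$$

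*Then (3) holds.*

The proof uses two lemmas, established in Section 5.1.

**Lemma 3.3.** *Under (C1), (C2) and (C4), uniformly on $\mathcal S$,*

$$\frac{Pg_s^0}{m_s}=1-L(s)+O(B_n),\qquad \frac{Pg_s^1}{h_Hm_s}=\varphi(s)+O(B_n).$$

**Lemma 3.4.** *Let $0<\varepsilon\le1$ and $y>0$, and fix a bracket of width $w$. With probability at least $1-2e^{-n\varepsilon y}$, every measurable $g$ in the bracket satisfies*

$$|P_ng-Pg|\le\varepsilon Pg+2w+y.$$

**Proof of Proposition 3.2.** Choose a constant $\lambda$ with $\lambda\ell_n\ge2\log(nN_n)$. Apply Lemma 3.4 to the $2N_n$ brackets, with $\varepsilon=\varepsilon_n$ and $y=\lambda\delta_n$. By (2), the exceptional probability is at most $4N_ne^{-\lambda\ell_n}\le4n^{-2}$.

Lemma 3.3 and (C3) give $Pg_s^k\le Ch_H^km_s$. Outside the exceptional event, (2) and (4) therefore give

$$|P_ng_s^k-Pg_s^k|\le\varepsilon_nPg_s^k+Ch_H\varepsilon_nm_s\le Ch_H^k\varepsilon_nm_s$$

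for all $s\in\mathcal S$ and $k=0,1$. Divide the numerator and denominator of (1) by $h_Hm_s$ and use Lemma 3.3:

$$\widetilde h(s)=\frac{\varphi(s)+O(B_n+\varepsilon_n)}{1-L(s)+O(B_n+\varepsilon_n)}=h(s)+O(B_n+\varepsilon_n).$$

The last equality follows from (C3). ∎

**Proof of Theorem 3.1.** Cut $\mathcal S_{\mathbb R}$ into $O(n^2)$ cells of diameter at most $n^{-2}$. By (2), $n^{-2}/h_H\le\delta_n$. Since $H$ and $H'$ are Lipschitz, $g_s^k$ varies by at most $C\delta_n$ on a cell. Its infimum and supremum over the cell thus form a bracket of width at most $C\delta_n$, and (2) gives (4). ∎

## 4. Uniform Almost Complete Convergence

### 4.1 *Main result*

We now let $\theta$ and $z$ vary, under the following assumptions.

**(U1)** For all $\theta\in\Theta_{\mathcal H}$, $z\in\mathcal S_{\mathcal H}$ and $u>0$, we have $0<c\,\phi(u)\le\phi_{\theta,z}(u)\le C\phi(u)$. The function $\phi$ is differentiable, and $\phi'\le C$ near zero.

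**(U2)** $K$ is Lipschitz on $\mathbb R$ and $K(0)>0$.

**(U3)** The sets $\mathcal S_{\mathcal H}$ and $\Theta_{\mathcal H}$ are bounded, and $\Theta_{\mathcal H}$ is covered by $d_n$ closed balls of radius $r_n\ge0$. Moreover, $\log(nd_n)=O(\ell_n)$ and $\varepsilon_n\to0$.

**(U4)** For some constant $M$, $\ \mathbb P(r_n\|Z\|>M\delta_n)\le M\delta_n$.

Conditions (U1) and (U2) correspond to (A1) and (A5) of [3]. Condition (U3) is weaker than the entropy conditions of [3], as Corollary 4.2 shows. Condition (U4) supplies the control of $\|Z\|$ presupposed by the Cauchy–Schwarz step leading to [3, (40)].

**Theorem 4.1.** *Under (C1)–(C4) and (U1)–(U4),*

$$\sup_{\theta\in\Theta_{\mathcal H}}\sup_{z\in\mathcal S_{\mathcal H}}\sup_{t\in\mathcal S_{\mathbb R}}|\widetilde h(\theta,t,z)-h(\theta,t,z)|=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ell_n}{nh_H\phi(h_K)}}\right).$$

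**Proof.** The punctured balls shrink to the empty set, so (U1) gives $\phi(0+)=0$. Hence $\phi(u)\le Cu$ for small $u$, and

$$\delta_n/h_K\le Ch_H\varepsilon_n\longrightarrow0. \tag{5}$$

Classify the points $s=(\theta,t,z)$ by the first covering ball that contains $\theta$, and by the intervals of a grid of mesh $n^{-2}$ that contain $t$ and $\langle z,\theta\rangle$. This gives $N_n=O(n^4d_n)$ cells. On each cell, take as bracket the infimum $\underline g$ and the supremum $\overline g$ of $g_s^k$. These are measurable, because $g_s^k$ is continuous in $s$ and the cell is separable.

Let $s,s'$ lie in the same cell. Outside the event $E=\{r_n\|Z\|>M\delta_n\}$,

$$|U_s-U_{s'}|\le n^{-2}+2r_n\|Z\|\le C\delta_n<h_K.$$

The two values of $K$ then differ by at most $C\delta_n/h_K$, and both vanish unless $|U_s|<2h_K$. The factors containing $H$ or $H'$ differ by at most $C\delta_n$, as in Theorem 3.1. Thus, for every $s$ in the cell,

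$$\overline g-\underline g\le C\frac{\delta_n}{h_K}\mathbf 1_{\{|U_s|<2h_K\}}+C\delta_n+\mathbf 1_E. \tag{6}$$

Moreover,

$$\mathbb P(|U_s|<2h_K)=\mathbb P(U_s=0)+\phi_{\theta,z}(2h_K)\le \frac{m_s}{K(0)}+Ch_K.$$

Taking expectations in (6), and using (U4), (5) and (2), we obtain

$$P(\overline g-\underline g)\le C\frac{\delta_n}{h_K}m_s+C\delta_n\le Ch_H\varepsilon_nm_s.$$

This is (4), and Proposition 3.2 applies. ∎

### 4.2 *The rate in terms of entropy*

Suppose, as in [3], that $\mathcal S_{\mathcal H}$ and $\Theta_{\mathcal H}$ are covered by $d_n^{\mathcal S}$ and $d_n^{\Theta}$ balls of radius $r_n=O(\log n/n)$. Put $\psi_n=\log d_n^{\mathcal S}+\log d_n^{\Theta}$. Hypothesis (A7) of [3] includes the conditions

$$\psi_n<\frac{nh_H\phi(h_K)}{\log n},\qquad\sum_n n^{(3\gamma+1)/2}e^{(1-\beta)\psi_n}<\infty\quad\text{for some }\gamma>0,\ \beta>1. \tag{7}$$

The next result gives Theorem 4.5 of [3] and, for $Y=\infty$, Theorem 4.2 of [3].

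**Corollary 4.2.** *Assume (C1)–(C4), (U1), (U2) and (7).*

*(i) If (U4) holds with $\ell_n=\psi_n$, then*

$$\sup_{s\in\mathcal S}|\widetilde h(s)-h(s)|=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\log d_n^{\mathcal S}+\log d_n^{\Theta}}{nh_H\phi(h_K)}}\right).$$

*(ii) If $\mathbb Ee^{a\|Z\|^2}<\infty$ for some $a>0$, in particular if $Z$ is bounded or Gaussian, then (i) applies. In this case $\log d_n^{\mathcal S}$ may also be replaced by $\log n$ in the rate.*

**Proof.** The terms of the series in (7) tend to zero, so $\log n=O(\psi_n)$. Hence (U3) holds with $d_n=d_n^\Theta$, both for $\ell_n=\psi_n$ and for $\ell_n=\log(nd_n^\Theta)$. In both cases $\varepsilon_n^2=O(1/\log n)$. Theorem 4.1 now gives (i).

For (ii), take either choice of $\ell_n$. By (2), $r_n\le C\ell_n/n=C\varepsilon_n\delta_n$. For large $M$, Markov's inequality gives

$$\mathbb P(r_n\|Z\|>M\delta_n)\le\mathbb P\big(\|Z\|>cM\sqrt{\log n}\big)\le C/n\le M\delta_n,$$

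which is (U4). ∎

When the index is fixed, no condition on $\|Z\|$ is needed.

**Corollary 4.3.** *Let $\Theta_{\mathcal H}=\{\theta\}$ and let $\mathcal S_{\mathcal H}$ be bounded. Assume (C1)–(C4), (U1), (U2) and $\log n=o(nh_H\phi(h_K))$. Then (3) holds with $\ell_n=\log n$.*

**Proof.** Take $d_n=1$ and $r_n=0$ in Theorem 4.1. ∎

With $d_n^\Theta=1$, condition (7) forces $\log n=O(\log d_n^{\mathcal S})$. The rates in Corollaries 4.3 and 4.6 of [3] follow.

### 4.3 *Scope of the assumptions*

The results of this subsection are not used above. The first shows that the two conditions not listed in [3] are automatic in a natural setting.

**Lemma 4.4.** *Assume (C1), (U1), (U2) and $K>0$ on $(-1,1)$. Then (C4) holds if $\phi(u)\le C\phi(u/2)$ for small $u$. This doubling inequality holds whenever $Z\in\mathcal S_{\mathcal H}$ almost surely. In that case,*

$$\mathbb P(\langle Z,\theta\rangle\in I)\le C\phi(u) \tag{8}$$

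*for every $\theta\in\Theta_{\mathcal H}$ and every interval $I$ of length less than $u$.*

In the setting of Corollary 4.2, the condition $Z\in\mathcal S_{\mathcal H}$ also makes $Z$ bounded, so it implies (U4) as well.

**Remark 4.5.** If $Z\in\mathcal S_{\mathcal H}$ almost surely, Theorem 4.1 also holds when $K$ is Lipschitz only on $[-1,1]$, as for the uniform kernel. Fix one $s$ in each cell, and add to the right side of (6) the indicator of $\{||U_s|-h_K|\le C\delta_n\}$. The resulting function $R$ bounds $|g_{s'}^k-g_s^k|$ on the cell, and $PR=O(\delta_n)$ by (8) and (U4). The bracket $g_s^k\pm R$, truncated to $[0,1]$, therefore satisfies (4).

**Proposition 4.6.** *Corollary 4.2(i) becomes false if either (U4) or (C4) is omitted. The counterexamples are uncensored and satisfy the hypotheses listed in [3, Theorem 4.5].*

## 5. Proofs of Technical Lemmas

### 5.1 *The two lemmas of the proof*

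**Proof of Lemma 3.3.** Fubini's theorem and a change of variable give

$$\mathbb E\Big[H\Big(\frac{t-T}{h_H}\Big)\,\Big|\,\langle Z,\theta\rangle\Big]=\int H'(v)\,L(\theta,t-h_Hv,Z)\,dv,$$

$$\frac1{h_H}\mathbb E\Big[\Delta H'\Big(\frac{t-T}{h_H}\Big)\,\Big|\,\langle Z,\theta\rangle\Big]=\int H'(v)\,\varphi(\theta,t-h_Hv,Z)\,dv.$$

Where $K(U_s/h_K)\ne0$, we have $|U_s|\le h_K$. By (C2), the two integrals then differ from $L(s)$ and $\varphi(s)$, respectively, by at most

$$C\int H'(v)\big(h_K^{b_1}+h_H^{b_2}|v|^{b_2}\big)\,dv\le CB_n.$$

Multiply by $K(U_s/h_K)$ and take expectations. ∎

**Proof of Lemma 3.4.** Let $0\le g\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $g^2\le g$,

$$Pe^{\pm\varepsilon g}\le\exp\big((\pm\varepsilon+\varepsilon^2)Pg\big).$$

By independence and Markov's inequality, each of the two events $\{\pm(P_ng-Pg)>\varepsilon Pg+y\}$ has probability at most $e^{-n\varepsilon y}$.

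Apply this with the sign $+$ to $\overline g$, and with the sign $-$ to $\underline g$. Outside these two events, every $g$ in the bracket satisfies

$$P_ng\le P_n\overline g\le(1+\varepsilon)(Pg+w)+y,\qquad P_ng\ge P_n\underline g\ge(1-\varepsilon)(Pg-w)-y.\qquad∎$$

### 5.2 *Complements on the assumptions*

**Proof of Lemma 4.4.** The kernel is bounded below on $[-1/2,1/2]$, so $m_s\ge c\,\phi(h_K/2)$. This gives the first assertion.

Now let $Z\in\mathcal S_{\mathcal H}$ almost surely. If the probability in (8) is positive, some $z_1\in\mathcal S_{\mathcal H}$ has $\langle z_1,\theta\rangle\in I$. Since $\phi_{\theta,z_1}(u)>0$, some $z_2\in\mathcal S_{\mathcal H}$ has $0<|\langle z_1-z_2,\theta\rangle|<u$. The two punctured intervals of radius $u$ around $\langle z_1,\theta\rangle$ and $\langle z_2,\theta\rangle$ cover $I$, so (U1) gives (8).

Finally, five intervals of length less than $u/2$ cover an interval of length $2u$. Hence $c\,\phi(u)\le\phi_{\theta,z}(u)\le C\phi(u/2)$. ∎

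**Proof of Proposition 4.6.** In both examples there is no censoring, and $T$ is independent of $Z$, with density $(2-|t-2|)_+/4$. We take

$$K(u)=H'(u)=(1-|u|)_+,\qquad \mathcal S_{\mathbb R}=\{2\},\qquad\mathcal S_{\mathcal H}=\{0\},\qquad b_1=b_2=1.$$

Then (C1)–(C3) and (U2) hold, and $h\equiv1$ on $\mathcal S$. An observation with $T>3$ contributes nothing to $\sum g_s^1$, and contributes its full weight $K(U_s/h_K)$ to $\sum g_s^0$. Note that $\mathbb P(T>3)=1/8$.

We use $r_n=1/n$ and $d_n^{\mathcal S}=d_n^\Theta=n$. In both examples $h_H\ge n^{-1/4}$ and $nh_H\phi(h_K)\ge cn^{1/8}$. So (7) holds, as do (A6) and (A7) of [3].

*Omitting (U4).* Put $n_j=32^j$, $q_j=n_j^3$ and $R_j=3q_j4^{q_j}$. Let $e_0$ and $e_{j,i}$ ($j\ge1$, $1\le i\le q_j$) be orthonormal. Let $\mathbb P(J=j)=2^{-j}$ and, given $J=j$, let $I$ be uniform on $\{1,\dots,q_j\}$. With $\xi$ uniform on $[-1,1]$ and independent of $(J,I)$, set

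$$Z=\xi e_0+R_Je_{J,I},\qquad \theta_{j,A}=e_0+\frac3{R_j}\sum_{i\in A}e_{j,i}\quad\big(A\subset\{1,\dots,q_j\}\big).$$

Let $\Theta_{\mathcal H}$ consist of all the $\theta_{j,A}$, which include $e_0$. Since $\|\theta_{j,A}-e_0\|\le4^{-q_j}$, at most $2\sqrt n$ of them are farther than $1/n$ from $e_0$. Thus $n$ balls of radius $1/n$ suffice. Since

$$\langle Z,\theta_{j,A}\rangle=\xi+3\cdot\mathbf 1_{\{J=j,\ I\in A\}},$$

conditions (U1) and (C4) hold with $\phi(u)=u/(1+u)$. Take $h_K=h_H=n^{-1/4}$. At $n=n_j$, the asserted rate is $O(n^{-1/4}\sqrt{\log n})=o(2^{-j})$.

At this sample size, with probability at least $1-1/n$, the observations with $J=j$ have distinct labels $I$. Let $A$ be the set of labels of those among them with $T>3$. Passing from $e_0$ to $\theta_{j,A}$ deletes exactly these observations. It leaves $\sum g_s^1$ unchanged, and it subtracts from $D=\sum g_s^0$ the quantity

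$$D'=\sum_{i=1}^n K(\xi_i/h_K)\mathbf 1_{\{J_i=j,\ T_i>3\}}.$$

We have $\mathbb ED\sim nh_K/4$ and $\mathbb ED'=2^{-j}nh_K/16\to\infty$. By Chebyshev's inequality, $2^jD'/D\to1/4$ in probability. Also, $\widetilde h(e_0,2,0)\to1$ by Theorem 3.1. With probability tending to one, the two estimates of the value $1$ therefore differ by at least $2^{-j-3}$. This contradicts the asserted rate.

*Omitting (C4).* Take $\mathcal H=\mathbb R$ and $\Theta_{\mathcal H}=\{1\}$. Put $a_1=1/8$ and $a_{j+1}=a_j^{4/3}$. Let the density of $Z$ have a triangular bump of height $2$, hence of mass $a_j^6$, on each interval $I_j=[a_j-a_j^6,a_j]$. Place the remaining mass in a triangular bump on $[1,2]$. Then $Z$ is bounded, and (U1) holds with $\phi(u)=\mathbb P(Z<u)$.

Put $n_j=\lceil a_j^{-8}\rceil$. Take $h_K=a_j$ for $n_j\le n<n_{j+1}$, and $h_H=n^{-1/8}$. Then $\phi(h_K)\ge a_j^6\ge n^{-3/4}$, and the asserted rate tends to zero.

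At $n=n_j$ we have $\mathbb P(Z\le a_{j+1})\sim a_j^8\sim1/n$. Consider the event that exactly one observation has $Z\le a_{j+1}$, and that it has $T>3$. Its probability tends to $1/(8e)$. On this event, that observation contributes at least $1/2$ to $\sum g_s^0$ and nothing to $\sum g_s^1$.

All other observations of nonzero weight lie in $I_j$, where the weight is at most $a_j^5$. The contribution of $I_j$ to $h_H^{-1}\sum g_s^1$ has mean at most $n_ja_j^{11}\to0$. Hence $\widetilde h\le1/2$ with probability bounded away from zero, although $h=1$. ∎
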